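# Variance-Reduced Decentralized Optimization with Non-Uniform Smoothness: The 2/5 Power Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often each data sample must be processed when a network of $n$ nodes minimizes a strongly convex finite sum of smooth, possibly nonconvex, components. The bounds of Xin, Khan and Kar for GT-SAGA and GT-SVRG, like the later accelerated bounds for this problem, depend on the largest smoothness constant in the network. We describe a nested method, NGT-VR, that runs over directed graphs with doubly stochastic weights and needs
$$O\big((M+M^{3/4}n^{-1/4}\sqrt{Q_r})\log\tfrac1\epsilon\big)$$
component gradients per node. Here $M$ is the largest local sample size, and $Q_r$ is a condition number formed from power means of the smoothness constants, of any fixed order $r>2/5$. For randomized span methods, no order below $2/5$ is possible.

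More generally, for every collection of smoothness constants, we determine up to a subpolynomial factor which allocations of gradient evaluations to individual samples such methods can achieve.

## I. Introduction

Consider $n$ nodes that cooperate to solve
$$\text{P1}:\quad \min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{ij}(x),$$
where only node $i$ can evaluate $\nabla f_{ij}$. Xin, Khan and Kar [1] assume that $F$ is $\mu$-strongly convex, that each $f_{ij}$ is $L$-smooth, and that the network has a doubly stochastic weight matrix with second singular value $\sigma<1$. No component needs to be convex. With $Q=L/\mu$, $M=\max_i m_i$ and $m=\min_i m_i$, their methods GT-SAGA and GT-SVRG need, respectively,
$$O\Big(\max\Big\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\Big\}\log\frac1\epsilon\Big),\qquad O\Big(\Big(M+\frac{Q^2\log Q}{(1-\sigma)^2}\Big)\log\frac1\epsilon\Big)\tag{1}$$
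component gradients at each node.

In (1), the single worst sample sets the cost for every node. We instead give each component its own smoothness constant $L_{ij}$, and we ask for which numbers $b_{ij}\ge1$ Problem P1 can be solved with about $b_{ij}\log\frac1\epsilon$ evaluations of $\nabla f_{ij}$. Up to a subpolynomial factor, the answer for span methods is the single condition
$$\sum_{i,j}\frac{\ell_{ij}^2}{b_{ij}^4}\le\mu^2,\qquad \ell_{ij}:=\frac{L_{ij}}{nm_i}.\tag{2}$$
We call numbers $b_{ij}\ge1$ that satisfy (2) *admissible budgets*. Minimizing the work of a node subject to (2) produces the power mean of order $2/5$.

*Related work:* A later analysis of GT-SAGA [2] lowers the power of $Q$ in (1) but gives no acceleration. For nonconvex components, the best decentralized bound known to us is that of Liu and Low [3], who build on Katyusha X [4]. For equal local sizes and symmetric weights, their PMGT-KatyushaX needs $O((m+m^{3/4}\sqrt Q)\log\frac1\epsilon)$ gradients per node and $\tilde O((\sqrt m+m^{1/4}\sqrt Q)(1-\sigma)^{-1/2}\log\frac1\epsilon)$ communication rounds.

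Better bounds are known when all components are convex [5]–[7]. Those of [6] use arithmetic means of the $L_{ij}$, and [7] lets mini-batch sizes differ between nodes. On one machine, convex components allow the power mean of order $1/2$ [8], [9]. These results do not apply under the assumptions of [1].

For $N$ components on one machine, lower bounds of order $N^{3/4}\sqrt Q$ are known under mean-square smoothness [10], [11]. Under individual smoothness, Peng, Tang and Jia [12] treat nonconvex and Polyak–Łojasiewicz sums, and their instances are strongly convex when $Q\le\sqrt N$.

Our method borrows several ideas:

- It accelerates approximate proximal steps, as in [13], [14], and summarizes an inner loop by one inequality, as in [4].
- Inner loops with two outputs come from gradient sliding [15]. Sliding with a nonconvex summand appears in [16], and recursive sliding in [17].
- Nested snapshots are due to [18], and gradient tracking with repeated mixing is used in [19].

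Our hard instance places Nesterov's tridiagonal quadratic [20] on a tree and uses the small spectral radius of trees [21].

*Main contributions:*

(i) We improve (1) to $O((M+M^{3/4}n^{-1/4}\sqrt{Q_r})\log\frac1\epsilon)$ for every fixed $r>2/5$, with no further logarithms. For $r<1$, this appears to be new even on a single machine.

(ii) We show that all admissible budgets are achievable up to a subpolynomial factor.

(iii) We show that (2) is necessary for randomized span methods, up to a logarithmic factor, for every collection $\{L_{ij}\}$. In particular, the order $2/5$ cannot be lowered.

*Outline of the paper:* Section II develops the algorithm, Section III states the results, and Section IV works out an example. Sections V and VI prove the upper bounds, Section VII proves the lower bounds, and Section VIII concludes.

*Basic notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. We set $L=\max_{ij}L_{ij}$ and $Q=L/\mu$. We let $L_F\le L$ be a smoothness constant of $F$, for instance $\sum_{ij}\ell_{ij}$, and set $Q_F=L_F/\mu$. Constants in $O(\cdot)$ are absolute, and those in $O_r(\cdot)$ depend only on $r$.

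## II. Algorithm Development

An SVRG-type method refreshes the snapshot gradients of all samples at one common frequency. Importance sampling changes the draws between two snapshots, but it keeps this common frequency. NGT-VR uses a hierarchy of snapshots. Samples with large $L_{ij}$ are refreshed exactly at the frequent inner levels, and the others only at the rare outer levels.

### A. The NGT-VR framework

Fix admissible budgets. Let $W=\{w_{ii'}\}$ be the weight matrix, and let $R$ be the least positive integer with
$$\sigma^R\le 10^{-7}/(nQ).\tag{3}$$
Then $R=O(\log(2nQ)/(1-\sigma))$. The method has three ingredients.

(i) *Network fusion.* Suppose that node $i$ holds a vector $v_i$. The routine $\mathrm{Mix}$ performs $R$ rounds of $v_i\leftarrow\sum_{i'}w_{ii'}v_{i'}$. In the routine $\mathrm{Pick}$, each node attaches an independent uniform tag from $[0,1]$ to its vector. For $R$ rounds, each node then keeps the tagged vector with the largest tag among its own and those of its in-neighbors. Lemma 2 shows that all nodes finish with the same vector.

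(ii) *Local variance reduction.* The routine $\mathrm{Diff}_k(x,y)$ estimates $\nabla F(x)-\nabla F(y)$. Node $i$ draws independent Bernoulli variables $\xi_{ij}$ with means $\rho_{ij}=\min\{1,\beta_kb_{ij}^4\}$ and forms
$$v_i=\frac1{m_i}\sum_{j}\frac{\xi_{ij}}{\rho_{ij}}\big(\nabla f_{ij}(x)-\nabla f_{ij}(y)\big).$$
The routine returns $\mathrm{Pick}(\mathrm{Mix}(v_1,\dots,v_n))$.

(iii) *Nested acceleration.* Let $a_0=0$ and $a_t=\frac12\big(1+\sqrt{1+4a_{t-1}^2}\big)$, and put $A_T=\sum_{t=1}^Ta_t^2$. Algorithm 1 builds one long step from $T_k$ shorter ones. Algorithm 2 repeats the longest step and tracks the global gradient. Every call uses fresh randomness.

> **Algorithm 1:** $\mathrm{Step}_k(c,g)$ at each node
>
> 1. If $k=0$, return $(c-h_0g,\ c-h_0g)$.
> 2. Set $T=T_k$ and $x_0=z_0=c$.
> 3. For $t=1,\dots,T$:
>    - $c_t=(1-1/a_t)\,x_{t-1}+z_{t-1}/a_t$;
>    - $(x_t,z_t')=\mathrm{Step}_{k-1}\big(c_t,\ g+\mathrm{Diff}_k(c_t,c)\big)$;
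>    - $z_t=z_{t-1}+a_t(z_t'-c_t)$.
> 4. Return $x^+=\frac1{A_T}\sum_{t=1}^Ta_t^2x_t$ and $z^+=\frac c2+\frac1{2T}\sum_{t=1}^Tz_t$.

> **Algorithm 2:** NGT-VR at each node $i$
>
> Require: a common point $x^0$, and $(y_i^0)_i=\mathrm{Mix}\big((\nabla f_i(x^0))_i\big)$.
>
> For epochs $s=0,1,2,\dots$:
>
> 1. Let $x^{s+1}$ be the first output of $\mathrm{Step}_K\big(x^s,\mathrm{Pick}(y_1^s,\dots,y_n^s)\big)$.
> 2. Set $(y_i^{s+1})_i=\mathrm{Mix}\big((y_i^s+\nabla f_i(x^{s+1})-\nabla f_i(x^s))_i\big)$.

Each node stores $O(K)$ vectors and its own budgets. No gradient table is needed.

### B. The parameters

The levels are determined by *targets*
$$\tfrac14=\tau_0<\tau_1<\dots<\tau_J,\qquad\tau_J\ge\max_{ij}b_{ij},$$
which are chosen in Section VI. Put $h_0=1/(2L_F)$ and write $\nu_k=(\mu h_k)^{-1/2}$. Process the targets in the order $q=J,J-1,\dots,0$. Suppose that levels $0,\dots,k-1$ exist when $\tau_q$ is reached. If $\nu_{k-1}\le\tau_q$, skip this target. Otherwise create level $k$ with
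$$T_k=\max\Big\{192,\Big\lceil\frac{5\nu_{k-1}}{\tau_q}\Big\rceil\Big\},\qquad h_k=\frac{A_{T_k}}{2T_k}h_{k-1},\qquad\beta_k=6144\,\mu^2h_{k-1}^2T_k^3.\tag{4}$$
Let $K$ be the last level created. We have not optimized the numerical constants.

## III. Main Results

**Assumption 1.** $F$ is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 2.** Each $\nabla f_{ij}$ is $L_{ij}$-Lipschitz, where $L_{ij}>0$.

**Assumption 3.** $W$ is doubly stochastic, and $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

The setting of [1] is the case $L_{ij}\equiv L$. Let $x^0\neq x^*$ and $0<\epsilon\le\frac18$. We call $x$ *$\epsilon$-optimal* if $\mathbb E\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$. Gradient counts are expectations. Define
$$\bar L_{i,r}=\Big(\frac1{m_i}\sum_jL_{ij}^r\Big)^{1/r},\qquad Q_r=\frac1\mu\Big(\frac1n\sum_i\bar L_{i,r}^2\Big)^{1/2},\qquad c_0=1+\frac{\sum_i\|\nabla f_i(x^0)\|^2}{nL^2\|x^0-x^*\|^2}.$$
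The number $Q_r$ is nondecreasing in $r$ and is at most $Q$.

**Theorem 1 (Power-mean complexity of NGT-VR).** *Let Assumptions 1–3 hold and fix $r\in(\frac25,1]$. With suitable budgets and targets, NGT-VR gives all nodes the same $\epsilon$-optimal point using*
$$O_r\Big(\Big(M+\frac{M^{3/4}}{n^{1/4}}\sqrt{Q_r}\Big)\log\frac{c_0}\epsilon\Big)$$
*component gradients at each node. It uses $O_r\big(R\sqrt{Q_F}\,(1+\log M)^{C_r}\log\frac{c_0}\epsilon\big)$ communication rounds, where $C_r$ depends only on $r$.*

**Theorem 2 (Sample-wise complexity of NGT-VR).** *Let Assumptions 1–3 hold, let $\{b_{ij}\}$ be admissible, and put $\kappa=\max b_{ij}/\min b_{ij}$. With suitable targets, NGT-VR finds an $\epsilon$-optimal point while evaluating each $\nabla f_{ij}$*
$$O\big(b_{ij}\,e^{3\sqrt{\log\kappa}}\log\tfrac{c_0}\epsilon\big)$$
*times. It uses $O\big(R\sqrt{Q_F}\,e^{3\sqrt{\log\kappa}}\log\frac{c_0}\epsilon\big)$ communication rounds.*

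The lower bounds concern *span methods*. Such a method starts at $x^0=0$. Each query point, and the output, lies in the span of the component gradients obtained so far anywhere in the network. Its choices may be random and adaptive, and communication is free. GT-SAGA, GT-SVRG and NGT-VR, started at $0$, are span methods. Let $N_{ij}$ be the number of evaluations of $\nabla f_{ij}$.

**Theorem 3 (Lower bound).** *Fix $\mu$, $\{m_i\}$ and $\{L_{ij}\}$ with $\sum_{ij}\ell_{ij}\ge2\mu$. Choose any $\lambda_{ij}\in[0,\ell_{ij}]$ with $\lambda^2:=\sum_{ij}\lambda_{ij}^2>0$. For every $\epsilon$, there is a finite-dimensional quadratic instance, satisfying Assumptions 1 and 2, on which every span method with an $\epsilon$-optimal output obeys*
$$\sum_{i,j}\frac{\lambda_{ij}^2}{\lambda^2}\,\mathbb EN_{ij}\ \ge\ \frac1{31}\sqrt{\frac\lambda\mu}\,\log\frac1{4\epsilon}.\tag{5}$$

**Corollary 1 (Necessity of admissibility).** *Let $\sum\ell_{ij}\ge2\mu$, let $b_{ij}\ge1$, and define $\kappa$ as in Theorem 2. Suppose that a span method is $\epsilon$-optimal on every instance, with $\mathbb EN_{ij}\le b_{ij}\log\frac1{4\epsilon}$ for all $i,j$. Then the budgets $62(1+\log_2\kappa)^{1/4}b_{ij}$ are admissible.*

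**Corollary 2 (Complexity per node).** *Write $\bar L_i=\bar L_{i,2/5}$ and*
$$\Lambda=\frac{1}{\sqrt{n\mu}}\Big(\sum_im_i^3\bar L_i^2\Big)^{1/4}.$$

*(a) Let Assumptions 1–3 hold, and let $B_i>0$ satisfy $\sum_im_i^3\bar L_i^2/B_i^4\le n^2\mu^2$. Then NGT-VR can be run so that every node $i$ computes*
$$O\big((m_i+B_i)\,e^{3\sqrt{\log\kappa}}\log\tfrac{c_0}\epsilon\big)$$
*gradients, where $\kappa\le2M\max_iB_i/\min_iB_i$. In particular, one may take $B_i\equiv\Lambda$.*

*(b) If $\sum\ell_{ij}\ge2\mu$, there is an instance on which every span method with an $\epsilon$-optimal output has*
$$\max_i\sum_j\mathbb EN_{ij}\ge\frac{\Lambda}{31(1+\log M)^{5/4}}\log\frac1{4\epsilon}.$$

Thus, whenever $\Lambda\ge M$, the optimal coefficient of $\log\frac1\epsilon$ at the busiest node is $\Lambda$, up to a factor $M^{o(1)}$.

**Remark 1 (Big data regime).** Since $M^{3/4}\sqrt Q\le M+Q^2$, the gradient bound of Theorem 1 is never of larger order than (1). It equals $O(M\log\frac1\epsilon)$ once $M\ge Q_r^2/n$, for every network and every ratio $M/m$. The corresponding regime in [1] is $M\approx m\gtrsim Q^2/(1-\sigma)^2$.

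**Remark 2 (The threshold 2/5).** Let $0<r<2/5$ and $n=1$. Give one component the constant $L$ and the others the constant $LM^{-1/r}$. Then $Q_r\le(2/M)^{1/r}Q$, so the formula in Theorem 1 would have coefficient $O_r(M+M^{3/4-1/(2r)}\sqrt Q)$. Theorem 3, applied to the first component alone, requires $\Omega(M^{-1/2}\sqrt Q)$. For large $Q$, the latter is larger by the factor $M^{1/(2r)-5/4}$. Hence no span method satisfies Theorem 1 with $r<2/5$.

**Remark 3 (Uneven nodes).** Corollary 2(a) permits $B_i=m_i^{3/4}n^{-1/4}\sqrt{\bar L_i/\mu}$. Apart from the subpolynomial factor, the work of a node is then unaffected by the sample sizes and smoothness constants at other nodes.

**Remark 4 (Communication and waiting).** The proofs use only that $\mathrm{Mix}$ applies a polynomial in $W$ of degree $R$ that preserves averages and is within $10^{-7}/(nQ)$ of $\frac1n\mathbf 1\mathbf 1^\top$. For symmetric $W$, Chebyshev acceleration [22] therefore gives $R=O(\log(2nQ)/\sqrt{1-\sigma})$.

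Waiting for the slowest node also costs little. If node $i$ draws $X_i$ samples in a call of $\mathrm{Diff}_k$, then $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$, so $\mathbb E\max_iX_i\le\log n+2\max_i\mathbb EX_i$. The proof of Theorem 1 bounds each level uniformly in $i$. If gradients and rounds take unit time, the expected running time is thus of the order of the sum of the two bounds in Theorem 1.

**Remark 5 (Comparison with related work).** Relative to [3], Theorem 1 replaces $Q$ by $Q_r$, gains a factor $n^{1/4}$ in the accelerated term, and removes the powers of $m$ from the number of rounds. It also allows directed graphs and unequal sizes. Relative to [1], there is a price: NGT-VR needs the constants $L_{ij}$, uses nested loops, and has logarithmic factors in its round count. We claim no improvement for convex components, where [5]–[9] apply.

## IV. An Illustrative Example

We report no numerical experiments, and instead compare the bounds on one family of problems. For a loss of the form $f_{ij}(x)=\varphi(\theta_{ij}^\top x)$, the constant $L_{ij}$ is proportional to $\|\theta_{ij}\|^2$. Feature norms that follow Zipf's law thus suggest $m_i=m$ and $L_{ij}=L/j^2$.

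In this case $Q_1=\Theta(Q/m)$. Since $\sum_{j\le m}j^{-9/10}\le10m^{1/10}$, we also have $Q_{9/20}=\Theta(Q/m^2)$. For $Q\ge2m^{5/2}\sqrt n$, the coefficients of $\log\frac1\epsilon$ in the number of gradients per node are as follows.

| Result | Coefficient |
|---|---|
| GT-SAGA [1] | $Q^2/(1-\sigma)^2$ |
| PMGT-KatyushaX [3] | $m^{3/4}\sqrt Q$ |
| Theorem 1 with $r=1$ (arithmetic mean) | $m^{1/4}n^{-1/4}\sqrt Q$ |
| Theorem 1 with $r=9/20$ | $m^{-1/4}n^{-1/4}\sqrt Q$ |
| Lower bound: Theorem 3 with $\lambda_{ij}=L/(nm^3)$ | $m^{-1/4}n^{-1/4}\sqrt Q$ |

Here Theorem 1 is optimal among span methods up to a constant. It improves on [3] by the factor $mn^{1/4}$, and on the arithmetic-mean bound by the factor $\sqrt m$.

## V. Convergence Analysis: A Composable Step Inequality

We identify an inequality that passes from each level to the next with unchanged constants. Assumptions 1–3 hold throughout this section. At any finite time, the iterates take finitely many values, so all expectations exist.

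### A. Preliminaries

The momentum sequence satisfies
$$a_t^2=a_{t-1}^2+a_t,\qquad \tfrac{t+1}2\le a_t\le t\quad(t\ge1),\qquad \tfrac{T^3}{12}\le A_T\le T^3.\tag{6}$$

**Lemma 1.** *If level $k$ is created by the target $\tau_q$, then*
$$T_k\le\frac{5\nu_{k-1}}{\nu_k},\qquad\frac{\tau_q}{192}\le\nu_k\le\tau_q,\qquad\beta_k\le\frac{6144\cdot192^3}{\nu_{k-1}\tau_q^3}\le2\cdot10^{13}.$$
*Moreover, $\frac1{768}\le\nu_K\le\frac14$.*

*Proof.* By (4) and (6), $\nu_{k-1}/T_k\le\nu_k\le5\nu_{k-1}/T_k$. Since $\nu_{k-1}>\tau_q$, we also have
$$5\nu_{k-1}/\tau_q\le T_k\le192\,\nu_{k-1}/\tau_q.$$
These inequalities give the first two claims. The third follows from $\beta_k=6144T_k^3/\nu_{k-1}^4$ and $\nu_{k-1}>\tau_q\ge\frac14$. At least one level is created because $\nu_0=\sqrt{2Q_F}>\frac14$, so $\nu_K\ge\tau_0/192$. Finally, $\nu_K\le\tau_0$ holds whether or not the last target is skipped. ∎

**Lemma 2.** *$\mathrm{Pick}(v_1,\dots,v_n)$ returns the same vector $v_I$ at all nodes, where $I$ is uniform and independent of the inputs.*

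*Proof.* We have $\|W^R-\frac1n\mathbf 1\mathbf 1^\top\|\le\sigma^R<\frac1n$, so every entry of $W^R$ is positive. Hence the largest tag reaches every node within $R$ rounds. Its owner is uniform by symmetry. ∎

Consequently, all nodes hold identical copies of $x^s$ and of every variable in Algorithm 1.

**Lemma 3.** *The error $\eta=\mathrm{Diff}_k(x,y)-(\nabla F(x)-\nabla F(y))$ satisfies*
$$\mathbb E\eta=0,\qquad\mathbb E\|\eta\|^2\le\frac{\|x-y\|^2}{3072\,h_{k-1}^2T_k^3}.$$

*Proof.* The average $\bar v=\frac1n\sum_iv_i$ has mean $\nabla F(x)-\nabla F(y)$. By independence and (2),
$$\mathbb E\|\bar v-\mathbb E\bar v\|^2\le\sum_{i,j}\Big(\frac1{\rho_{ij}}-1\Big)\ell_{ij}^2\|x-y\|^2\le\frac{\mu^2}{\beta_k}\|x-y\|^2.$$
The variances of the $v_i$ sum to $n^2$ times that of $\bar v$, and $\|\mathbb Ev_i\|\le L\|x-y\|$. Thus
$$\frac1n\sum_i\mathbb E\|v_i\|^2\le(Q^2\beta_k+n)\frac{\mu^2}{\beta_k}\|x-y\|^2.$$
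Given the $v_i$, Lemma 2 and double stochasticity show that the output has mean $\bar v$ and variance at most $\sigma^{2R}\frac1n\sum_i\|v_i\|^2$. By (3) and Lemma 1, $\sigma^{2R}(Q^2\beta_k+n)\le1$. The total variance is therefore at most $2\mu^2\|x-y\|^2/\beta_k$, which is the stated bound. ∎

### B. Auxiliary results

Set $\gamma=1/384$. A randomized map $(c,g)\mapsto(x^+,z^+)$ is an *$h$-step* if, for all $c,g,u\in\mathbb R^p$, the function $H(x)=F(x)+\langle g-\nabla F(c),x\rangle$ satisfies
$$\mathbb E\Big[h\big(H(x^+)-H(u)\big)+\tfrac12\|z^+-u\|^2+\gamma\|x^+-c\|^2\Big]\le\tfrac12\|c-u\|^2.\tag{7}$$
Note that $g=\nabla H(c)$. An inner level thus treats its input as the exact gradient of a linearly perturbed objective. The next lemma shows how the calling level accounts for the perturbation.

**Lemma 4.** *Let $H$ be $F$ plus a fixed linear function. Run an $h$-step on $(c,\nabla H(c)+\eta)$, where $\mathbb E\eta=0$ and $\eta$ is independent of the randomness of the step. Then, for each fixed $u$,*
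$$\mathbb E\Big[h\big(H(x^+)-H(u)\big)+\tfrac12\|z^+-u\|^2+\tfrac\gamma2\|x^+-c\|^2\Big]\le\tfrac12\|c-u\|^2+\frac{h^2}{2\gamma}\mathbb E\|\eta\|^2.$$

*Proof.* Given $\eta$, inequality (7) holds for $H+\langle\eta,\cdot\rangle$. Passing to $H$ adds $-h\langle\eta,c-u\rangle-h\langle\eta,x^+-c\rangle$ to the right side. The first term has mean zero. The second is at most $\frac\gamma2\|x^+-c\|^2+\frac{h^2}{2\gamma}\|\eta\|^2$. ∎

**Proposition 1.** *For $0\le k\le K$, $\mathrm{Step}_k$ is an $h_k$-step.*

*Proof.* For $k=0$, convexity and smoothness give
$$H(x^+)-H(u)\le\langle g,x^+-u\rangle+\tfrac{L_F}2\|x^+-c\|^2.$$
Since $h_0g=c-x^+$ and $h_0L_F=\frac12$, it follows that
$$h_0\big(H(x^+)-H(u)\big)\le\tfrac12\|c-u\|^2-\tfrac12\|x^+-u\|^2-\tfrac14\|x^+-c\|^2,$$
which implies (7).

Now let $k\ge1$ and assume the claim for $k-1$. Write $h=h_{k-1}$ and $T=T_k$. Fix $c,g,u$, let $H$ be as in (7), and define
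$$\delta_t=H(x_t)-H(u),\qquad d_t=a_t(x_t-c_t),$$
$$Z=\frac1T\sum_{t=1}^T\|z_t-c\|^2,\qquad V=\frac1T\sum_{t=1}^T\sum_{t'=1}^t\|d_{t'}\|^2,\qquad U=\sum_{t=1}^Ta_t^2\|c_t-c\|^2.$$

*Step 1: one iteration.* The inner call receives $\nabla H(c_t)+\eta_t$, where $\eta_t$ obeys Lemma 3 conditionally on the past. The point $u_t=(1-1/a_t)x_{t-1}+u/a_t$ is determined by the past, and
$$a_t(c_t-u_t)=z_{t-1}-u,\qquad a_t(z_t'-u_t)=z_t-u.$$
By convexity and (6), $a_t^2H(u_t)\le a_{t-1}^2H(x_{t-1})+a_tH(u)$. Apply Lemma 4 at $u_t$, multiply by $a_t^2$, and use $2\gamma\cdot3072=16$:
$$\mathbb E\Big[ha_t^2\delta_t+\tfrac12\|z_t-u\|^2+\tfrac\gamma2\|d_t\|^2\Big]\le\mathbb E\Big[ha_{t-1}^2\delta_{t-1}+\tfrac12\|z_{t-1}-u\|^2+\frac{a_t^2\|c_t-c\|^2}{16T^3}\Big].$$

*Step 2: averaging.* Sum these inequalities from $1$ to $t$, and then average over $t=1,\dots,T$. Convexity of $H$ gives
$$\mathbb E\Big[\frac{hA_T}T\big(H(x^+)-H(u)\big)+\frac1{2T}\sum_{t=1}^T\|z_t-u\|^2+\frac\gamma2V\Big]\le\tfrac12\|c-u\|^2+\frac{\mathbb EU}{16T^3}.$$
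The output $z^+$ is the average of the points $(c+z_t)/2$. Jensen's inequality and the parallelogram law yield
$$\|z^+-u\|^2\le\tfrac12\|c-u\|^2+\frac1{2T}\sum_{t=1}^T\|z_t-u\|^2-\frac Z4.$$
Combine the last two displays and divide by two:
$$\mathbb E\Big[h_k\big(H(x^+)-H(u)\big)+\tfrac12\|z^+-u\|^2+\frac Z8+\frac\gamma4V\Big]\le\tfrac12\|c-u\|^2+\frac{\mathbb EU}{32T^3}.\tag{8}$$

*Step 3: absorbing the errors.* Let $\Psi=Z+V/T$. Since $T\ge192$, we have $\frac Z8+\frac\gamma4V\ge\frac\Psi8$. The updates give $a_t^2x_t=a_{t-1}^2x_{t-1}+a_t(z_{t-1}+d_t)$, so
$$x_t-c=\sum_{t'=1}^t\frac{a_{t'}}{a_t^2}\,(z_{t'-1}-c+d_{t'}).$$
The weights sum to one. The same formula with $d_t$ deleted represents $c_t-c$. Using Jensen's inequality, $a_{t'}\le T$ and $z_0=c$, we obtain
$$a_t^2\max\big\{\|x_t-c\|^2,\|c_t-c\|^2\big\}\le2T\Big(TZ+\sum_{t'=1}^t\|d_{t'}\|^2\Big).$$
The right sides sum over $t$ to $2T^3\Psi$. Hence $U\le2T^3\Psi$ and $\|x^+-c\|^2\le2T^3\Psi/A_T\le24\Psi$. Therefore
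$$\frac U{32T^3}+\gamma\|x^+-c\|^2\le\frac\Psi{16}+\frac\Psi{16}=\frac\Psi8,$$
and (8) implies (7). ∎

### C. Linear convergence

**Proposition 2.** *For any admissible budgets and any targets, NGT-VR satisfies*
$$\mathbb E\|x^s-x^*\|^2\le c_0\,8^{-s}\|x^0-x^*\|^2.$$

*Proof.* Mixing preserves averages, so $\frac1n\sum_iy_i^s=\nabla F(x^s)$ for all $s$. Put
$$X_s=\mathbb E\|x^s-x^*\|^2,\qquad Y_s=\frac{4\cdot10^9}{n\mu^2}\sum_i\mathbb E\|y_i^s-\nabla F(x^s)\|^2.$$
By Lemma 2, the input of $\mathrm{Step}_K$ is conditionally unbiased for $\nabla F(x^s)$. Apply Lemma 4 with $H=F$ and $u=x^*$, and use $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$. Lemma 1 gives $16\le\mu h_K\le768^2$, so
$$X_{s+1}\le\frac{X_s}{\mu h_K}+\frac{384\,\mu h_K}{4\cdot10^9}\,Y_s\le\frac{X_s+Y_s}{16}.$$
The tracking update, the $L$-smoothness of each $f_i$, and (3) give
$$Y_{s+1}\le\sigma^{2R}\big(2Y_s+16\cdot10^9Q^2(X_s+X_{s+1})\big)\le10^{-3}(Y_s+X_s+X_{s+1})\le\frac{X_s+Y_s}{16}.$$
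Thus $X_s+Y_s\le8^{-s}(X_0+Y_0)$. Finally, (3) gives $Y_0\le\frac1{nL^2}\sum_i\|\nabla f_i(x^0)\|^2$. ∎

## VI. Complexity Analysis of NGT-VR

By Proposition 2, $O(\log\frac{c_0}\epsilon)$ epochs suffice. It remains to bound the cost of an epoch.

### A. The cost of one epoch

**Lemma 5.** *Set $\tau_{J+1}=\tau_J$. One epoch uses $O(5^JR\sqrt{Q_F})$ rounds, and its expected number of evaluations of $\nabla f_{ij}$ is*
$$O\Big(1+\sum_{q=0}^J5^q\min\Big\{\tau_{q+1},\frac{b_{ij}^4}{\tau_q^3}\Big\}\Big).\tag{9}$$

*Proof.* Let level $k$ be created by $\tau_q$. Only $q$ targets remain after it, so $K-k\le q$. By Lemma 1, the number of calls of $\mathrm{Diff}_k$ per epoch is
$$T_kT_{k+1}\cdots T_K\le5^{q+1}\nu_{k-1}/\nu_K=O(5^q\nu_{k-1}).$$
Each call takes $2R$ rounds, and $\nu_{k-1}\le\nu_0=\sqrt{2Q_F}$. Summing over $q$ proves the round bound.

Each call evaluates $\nabla f_{ij}$ twice with probability $\min\{1,\beta_kb_{ij}^4\}$. By Lemma 1, level $k$ therefore contributes $O(5^q\min\{\nu_{k-1},b_{ij}^4/\tau_q^3\})$ evaluations. If $q<J$, then $\nu_{k-1}\le\tau_{q+1}$, because that target has already been processed. If $q=J$, then $b_{ij}^4/\tau_J^3\le\tau_{J+1}$. In both cases the contribution is covered by (9). The tracking update adds one evaluation. ∎

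### B. Main results for NGT-VR

*Proof of Theorem 1.* Let $\zeta=4r/(2-r)$. The range $r\in(\frac25,1]$ corresponds exactly to $\zeta\in(1,4]$. Define
$$\tau_1=\max\Big\{1,\frac{\sqrt{Q_r}}{(nM)^{1/4}}\Big\},\qquad\phi_{ij}=\max\Big\{1,\frac{ML_{ij}}{m_i\bar L_{i,r}}\Big\},\qquad b_{ij}=2\tau_1\phi_{ij}^{(2-r)/4}.$$
Since $r\le1$,
$$\sum_j\phi_{ij}^r\le m_i+m_i(M/m_i)^r\le2M.$$
Also $\ell_{ij}\le\phi_{ij}\bar L_{i,r}/(nM)$. Hence
$$\sum_{i,j}\frac{\ell_{ij}^2}{b_{ij}^4}\le\frac{\sum_i\bar L_{i,r}^2\sum_j\phi_{ij}^r}{16\tau_1^4n^2M^2}\le\frac{\mu^2Q_r^2}{8\tau_1^4nM}\le\mu^2,$$
so the budgets are admissible. Since $b_{ij}^\zeta=(2\tau_1)^\zeta\phi_{ij}^r$, they also satisfy
$$\sum_jb_{ij}^\zeta\le32M\tau_1^\zeta,\qquad b_{ij}\le4M\tau_1.$$

Choose $\tau_q=\tau_1\exp(\zeta^{q-1}-1)$ for $1\le q\le J$, where $J$ is the first index with $\tau_J\ge4M\tau_1$. Then $5^J\le25(1+\log4M)^{\log5/\log\zeta}$, and Lemma 5 gives the round bound.

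In (9), the term $q=0$ is at most $\tau_1$. For $q\ge1$, bound the minimum by a weighted geometric mean:
$$\min\Big\{\tau_{q+1},\frac{b_{ij}^4}{\tau_q^3}\Big\}\le\tau_{q+1}^{1-\zeta/4}\,\tau_q^{-3\zeta/4}\,b_{ij}^\zeta\le\tau_1^{1-\zeta}\,b_{ij}^\zeta\,e^{(\zeta-1)(1-\zeta^q/4)}.$$
Summing over $j$, the cost of an epoch at node $i$ is
$$O\Big(M\tau_1\Big(1+\sum_{q\ge1}5^qe^{(\zeta-1)(1-\zeta^q/4)}\Big)\Big)=O_r(M\tau_1),$$
because the series converges for $\zeta>1$. Finally, $M\tau_1=\max\{M,M^{3/4}n^{-1/4}\sqrt{Q_r}\}$. ∎

*Proof of Theorem 2.* Let $b_{\min}=\min b_{ij}$ and $J=1+\lceil\sqrt{\log\kappa}\rceil$. Choose $\tau_q=b_{\min}e^{(q-1)\sqrt{\log\kappa}}$ for $1\le q\le J$, so that $\tau_J\ge\max b_{ij}$. In (9), the term $q=0$ is at most $b_{\min}$. For $q\ge1$,
$$\min\{\tau_{q+1},b_{ij}^4/\tau_q^3\}\le(\tau_{q+1}/\tau_q)^{3/4}b_{ij}\le e^{\sqrt{\log\kappa}}\,b_{ij}.$$
Since $5^Je^{\sqrt{\log\kappa}}\le25e^{3\sqrt{\log\kappa}}$, both claims follow from Lemma 5. ∎

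*Proof of Corollary 2(a).* Take
$$b_{ij}=1+\frac{B_i}{m_i}\Big(1+(L_{ij}/\bar L_i)^{2/5}\Big).$$
Then $\sum_jb_{ij}=m_i+2B_i$. Also $1+B_i/M\le b_{ij}\le1+2B_i$, which gives the bound on $\kappa$. Moreover,
$$\sum_j\frac{\ell_{ij}^2}{b_{ij}^4}\le\frac{m_i^2\bar L_i^{8/5}}{n^2B_i^4}\sum_jL_{ij}^{2/5}=\frac{m_i^3\bar L_i^2}{n^2B_i^4}.$$
The budgets are therefore admissible, and Theorem 2 applies. ∎

## VII. Lower Bounds

### A. The hard instance

Regard the pairs $\alpha=(i,j)$ as the letters of an alphabet, and put $\pi_\alpha=\lambda_\alpha^2/\lambda^2$. For a depth $D$ chosen below, take one coordinate vector $\mathbf e_\omega$ for each word $\omega$ of length $1,\dots,D$. Let $S_\alpha$ append the letter $\alpha$. That is, $S_\alpha\mathbf e_\omega=\mathbf e_{\omega\alpha}$ if $|\omega|<D$, and $S_\alpha\mathbf e_\omega=0$ otherwise.

Each $S_\alpha$ has norm at most one, and different $S_\alpha$ have orthogonal ranges. Hence $S=\sum_\alpha\sqrt{\pi_\alpha}S_\alpha$ also has norm at most one. With $\ell=\sum_\alpha\ell_\alpha$, define
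$$\frac{f_\alpha(x)}{nm_i}=\frac12x^\top\Big[\frac{\mu\ell_\alpha}{\ell}I+\frac{\lambda_\alpha}8\big(2\sqrt{\pi_\alpha}\,I-S_\alpha-S_\alpha^\top\big)\Big]x-\sqrt{\pi_\alpha}\,\langle\mathbf e_\alpha,x\rangle.$$
The bracket has norm at most $\ell_\alpha/2+\lambda_\alpha/2\le\ell_\alpha$, so Assumption 2 holds.

Let $v_t$ have the entry $\sqrt{\pi_{\alpha_1}\cdots\pi_{\alpha_t}}$ at each word $\alpha_1\cdots\alpha_t$, and zero at words of other lengths. Summing the components gives
$$F(x)=\frac12x^\top\Big[\mu I+\frac\lambda8\big(2I-S-S^\top\big)\Big]x-\langle v_1,x\rangle.$$
Since $\|S\|\le1$, Assumption 1 holds.

The vectors $v_1,\dots,v_D$ are orthonormal. With $v_0=v_{D+1}=0$, they satisfy $Sv_t=v_{t+1}$ and $S^\top v_t=v_{t-1}$ for $1\le t\le D$. Define $\vartheta>0$ by $2\cosh\vartheta=2+8\mu/\lambda$, so that $\vartheta\le\sqrt{8\mu/\lambda}$. Solving the resulting tridiagonal system shows that $x^*$ is a positive multiple of
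$$\sum_{t=1}^D\sinh\big((D+1-t)\vartheta\big)\,v_t.$$

Let $\theta_t=\langle v_t,x^*\rangle^2/\|x^*\|^2$, with $\theta_t=0$ for $t>D$. The ratio $\sinh((D+1-t)\vartheta)/\sinh(D\vartheta)$ is at most $e^{-(t-1)\vartheta}$ and tends to it as $D\to\infty$. By dominated convergence, $(\theta_t)$ tends in $\ell_1$ to the geometric distribution $(1-e^{-2\vartheta})e^{-2\vartheta(t-1)}$. Choose $D$ so that the distance is at most $2\epsilon$. Then
$$\sum_{t>z}\theta_t\ge e^{-2\vartheta z}-2\epsilon\qquad\text{for all real }z\ge0.\tag{10}$$

On this instance, $\|\nabla f_\alpha(0)\|\le L/\lambda$ and $\|x^*\|\ge(\mu+\lambda/2)^{-1}$. Thus $c_0\le1+(\frac12+\frac\mu\lambda)^2$ independently of $\epsilon$, so the upper and lower bounds can be compared through their coefficients of $\log\frac1\epsilon$.

### B. Proofs of the lower bounds

*Proof of Theorem 3.* List the queried components in chronological order, breaking ties arbitrarily. The gradient $\nabla f_\alpha(x)$ is a linear combination of $x$, $S_\alpha x$, $S_\alpha^\top x$ and $\mathbf e_\alpha$. It can therefore enlarge a support only by appending $\alpha$ to a word, deleting a last letter, or creating the word $\alpha$. By induction, the output $\hat x$ is supported on words that are subsequences of the query list.

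Let $\bar N=\sum_\alpha\pi_\alpha N_\alpha$. The squared norm of the part of $v_t$ on these subsequences is at most the sum, over all choices of $t$ positions in the list, of the product of the corresponding $\pi$'s. This sum is at most
$$\bar N^t/t!\le(e\bar N/t)^t,$$
which is at most $\frac12$ whenever $t>2e\bar N$. At each such depth, $\hat x$ vanishes on coordinates that carry at least half of the squared norm of $x^*$ at that depth. By (10), on every sample path,
$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac12e^{-4e\vartheta\bar N}-\epsilon.$$
Taking expectations and using Jensen's inequality gives $4\epsilon\ge e^{-4e\vartheta\,\mathbb E\bar N}$. Since $\vartheta\le\sqrt{8\mu/\lambda}$ and $4e\sqrt8<31$, inequality (5) follows. ∎

*Proof of Corollary 1.* Split the components into at most $1+\log_2\kappa$ nonempty classes of the form $\{b\le b_{ij}<2b\}$. For one class, apply Theorem 3 with $\lambda_{ij}=\ell_{ij}$ on the class and $\lambda_{ij}=0$ elsewhere. This gives $2b\ge\frac1{31}\sqrt{\lambda/\mu}$. The class therefore contributes at most $\lambda^2/b^4\le62^4\mu^2$ to the left side of (2). Summing over the classes proves the claim. ∎

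*Proof of Corollary 2(b).* Order the components at each node so that $\ell_{i1}\ge\ell_{i2}\ge\cdots$, and put $\ell_{ij}=0$ for $j>m_i$. For $g\le M$, let $G_g=\sum_i\ell_{ig}^2$. Minkowski's inequality with exponent $5$ gives
$$(\mu^2\Lambda^4)^{1/5}=\Big(\sum_i\Big(\sum_{g=1}^M\ell_{ig}^{2/5}\Big)^5\Big)^{1/5}\le\sum_{g=1}^MG_g^{1/5}\le(1+\log M)\max_g\,gG_g^{1/5}.$$
Fix a maximizing $g$. Apply Theorem 3 with $\lambda_{ij}=\ell_{ig}$ for $j\le g$ and $\lambda_{ij}=0$ otherwise. Then $\lambda^2=gG_g$, and the left side of (5) is at most $\frac1g\max_i\sum_j\mathbb EN_{ij}$. Hence
$$\max_i\sum_j\mathbb EN_{ij}\ge\frac{(g^5G_g)^{1/4}}{31\sqrt\mu}\log\frac1{4\epsilon}\ge\frac{\Lambda}{31(1+\log M)^{5/4}}\log\frac1{4\epsilon}.\qquad∎$$

## VIII. Conclusions

For strongly convex sums of possibly nonconvex components, the largest smoothness constant in the decentralized gradient complexity can be replaced by a power mean of any order above $2/5$. No span method allows a smaller order than $2/5$. Condition (2) describes, up to a subpolynomial factor, how the work can be divided among nodes and samples.

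Three questions remain open here. We do not know whether the factor $e^{O(\sqrt{\log\kappa})}$ in Theorem 2 can be made polylogarithmic. Our lower bounds cover only span methods in high dimension. We also make no optimality claim for the term $M\log\frac1\epsilon$ when it dominates.
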